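# Extremum Estimation at Almost Every Parameter: Numerical Derivatives and a Blessing of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Finite-difference estimators based on a discontinuous criterion improve on the cube root rate when the population objective has enough derivatives, and those derivatives are normally assumed. This paper shows that at almost every parameter value many of them are automatic, and that their number grows with the (fixed) dimension $d$ of the parameter. First, if the squared $L^2$ distance between criterion functions satisfies the same size and derivative bounds as $|\theta-\vartheta|^{2\gamma}$, the population objective is smooth of order $\gamma+d/2$ at almost every point. Second, in the binary choice model with a median restriction, $d\ge2$ bounded continuous regressors and an error distribution that is smooth in its argument, a finite-difference estimator has a centered normal limit at rate $n^{-(d+1)/(2d+4)}$ for almost every coefficient vector. The design density and the heteroskedasticity need only satisfy upper and lower bounds, and no estimator beats $n^{-1/3}$ in the worst case. Third, with Lipschitz primitives and a similar design, linear treatment rules attain regret $n^{-(d+1)/(d+2)}$ for almost every linear cost schedule with an interior optimum, against a worst-case lower bound of $n^{-2/3}$. Fourth, both rates, and their versions for smoother primitives, are optimal when error probabilities are averaged over coefficients or costs. Finally, a data-driven step size attains them up to logarithmic factors.

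JEL Classification: C13; C14; C25

Keywords: Numerical derivative, cube root asymptotics, maximum score, treatment choice, Radon transform

---

## 1 Introduction

A researcher who differentiates a discontinuous sample objective numerically has to choose a step size. Hong, Mahajan and Nekipelov (2010), henceforth HMN, showed that this choice acts as a bandwidth and can change the rate of convergence of the estimator. Their theory has two separate inputs. A roughness index $\gamma$ of the sample criterion governs the variance, and the number of derivatives of the population objective governs the bias. The first can usually be read off the formula for the criterion. The second is a property of an unknown distribution, and it has to be assumed (their Assumption 4). In this paper we show that the two inputs are linked. Under a condition on the criterion, the population objective is smooth of order $\gamma+d/2$ at almost every point, where $d$ is the dimension of the parameter.

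The existing picture of these problems is the following. Exact maximizers of criteria such as the maximum score of Manski (1975, 1985) converge at rate $n^{-1/3}$ (Kim and Pollard, 1990). With $h$ derivatives of the primitives, smoothing gives $n^{-h/(2h+1)}$ (Horowitz, 1992), and this is the minimax rate (Horowitz, 1993). Jun, Pinkse and Wan (2015) and Chen, Gao and Wen (2025) also obtain faster rates from assumed smoothness. Chen and Gao (2026) show that $n^{-h/(2h+1)}$ is the minimax rate for integrals over hypersurfaces in general. For empirical welfare maximization (Kitagawa and Tetenov, 2018) over threshold rules, Crippa (2024) finds regret $n^{-2/3}$, and improves it to $n^{-4/5}$ by assuming one more derivative. None of these exponents depends on $d$.

We prove that, for each fixed value of the nuisance parameter, such bounds can bind only on a null set of coefficients or costs. We also find the optimal rates elsewhere. In the table, $d\geq 2$ and $\beta$ counts the derivatives of the primitives with respect to one regressor. The regressors are bounded and continuous. The error distribution in the binary choice model is smooth in its argument, and the optimal treatment rule is interior. Section 4 gives the full conditions.

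| Problem | Worst-case lower bound | Rate at almost every coefficient or cost vector |
|---|---|---|
| Binary choice, $\beta=0$ | $n^{-1/3}$ | $n^{-(d+1)/(2d+4)}$ |
| Binary choice, $\beta\ge0$ | $n^{-(\beta+1)/(2\beta+3)}$ | $n^{-(2\beta+d+1)/(4\beta+2d+4)}$ |
| Regret of linear rules, $\beta\ge1$ | $n^{-2\beta/(2\beta+1)}$ | $n^{-(2\beta+d-1)/(2\beta+d)}$ |

The last column is the middle one with $\beta$ replaced by $\beta+(d-1)/2$. Each additional continuous regressor is therefore worth half a derivative. With three regressors and heteroskedasticity that need not be continuous anywhere, the binary choice coefficients can be estimated at rate $n^{-2/5}$. With eight the rate is $n^{-9/20}$. The estimator solves the finite-difference first-order condition of HMN. It has no asymptotic bias, and the usual sandwich standard errors are valid. We show that no estimator improves on the last column on average. In regular parametric models a minimax bound can be beaten only on a null set (Le Cam, 1953). Here it is beaten by a power of $n$ on a set of full measure.

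The mechanism has a long history in analysis. The Radon transform gains $(d-1)/2$ derivatives in $L^2$ (Natterer, 1986), and so do its curved analogues (Phong and Stein, 1986; Stein, 1993, Chapter XI). Peres and Schlag (2000) bound the dimension of the exceptional directions for smoothness of projections. Almost everywhere Taylor expansions, and square sums of local approximation errors, go back to Calderón and Zygmund (1961) and Dorronsoro (1985). Section 2 proves versions of these facts suited to criterion functions. To our knowledge their consequences for extremum estimation, and the matching lower bounds, are new.

## 2 Estimation of derivatives at almost every point

### 2.1 Definitions

Let $\Theta\subset\mathbb R^d$ be compact and convex with nonempty interior. Fix $r_0\in(0,1]$, and let $\Theta^+$ be the set of points within distance $2r_0$ of $\Theta$. For i.i.d. observations $Z_i$ and a criterion $g$, write
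$$\hat Q(\theta)=\frac1n\sum_{i=1}^n g(Z_i,\theta),\qquad Q(\theta)=Eg(Z_i,\theta).$$
Constants $C$ depend only on $d$, $p$, $\Theta$, $r_0$ and the quantities named in the assumptions. We maintain the usual measurability conditions on function classes and estimators.

The numerical gradient of order $p$ has components
$$L_j^\varepsilon F(\theta)=\frac1\varepsilon\sum_{l=-p}^p c_lF(\theta+l\varepsilon e_j),\qquad c_0=0,\quad c_l=\frac{(-1)^{l+1}(p!)^2}{l\,(p-l)!\,(p+l)!}.$$
It is exact on polynomials of degree at most $2p$. We put $m=2p+1$. The bias of $L^\varepsilon$ is controlled by
$$\omega_F(\theta,r)=\inf_{\deg P\le 2p}\ \sup_{|h|\le r}|F(\theta+h)-P(h)|.$$
We call $F$ *$(s,K)$-regular at $\theta$* if $\omega_F(\theta,r)\le Kr^s$ for $r\le r_0$. We call it *$s$-smooth at $\theta$* if $\omega_F(\theta,r)=o(r^s)$. A bounded function that is $s$-smooth is $(s,K)$-regular for some $K$.

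Let $r_j=2^{-j}r_0$, let $N_j$ be a maximal $r_j$-separated subset of $\Theta$, and define
$$[F]_\alpha^2=\sum_{j\ge0}r_j^{-2\alpha}\sum_{\theta\in N_j}\omega_F(\theta,2r_j)^2 .$$
Finiteness of $[F]_\alpha$ guarantees only order $\alpha$ at the worst point. The budget is shared among about $r_j^{-d}$ balls, however, so a typical point does much better. Let $\mathcal H^k$ denote $k$-dimensional Hausdorff measure.

**LEMMA 1.** *Suppose $[F]_\alpha<\infty$.*

*(i) For each $k\in(0,d]$, $F$ is $(\alpha+k/2)$-smooth at $\mathcal H^k$-almost every $\theta\in\Theta$.*

*(ii) The set of $\theta\in\Theta$ at which $F$ is not $(\alpha+d/2,K)$-regular has Lebesgue measure at most $C[F]_\alpha^2/K^2$.*

*Proof.* Put $s=\alpha+k/2$. Call the ball $B(\vartheta,r_j)$, $\vartheta\in N_j$, bad if $\omega_F(\vartheta,2r_j)>K2^{-s}r_j^s$. The sum of $r_j^k$ over all bad balls is at most $4^s[F]_\alpha^2/K^2$. If $\omega_F(\theta,r)>Kr^s$ with $r_{j+1}<r\le r_j$, then $\theta$ lies in a bad ball of level $j$. This gives (ii). For every $K>0$, the points lying in infinitely many bad balls form an $\mathcal H^k$-null set, because the sum converges. Letting $K\downarrow0$ along a sequence gives (i). □

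### 2.2 Smoothness implied by the criterion

Let $\mu$ be a measure and let $q(\cdot,\theta)\in L^2(\mu)$. Define
$$D(\theta,\vartheta)=\int\big(q(\zeta,\theta)-q(\zeta,\vartheta)\big)^2d\mu(\zeta).$$

**ASSUMPTION 1.** *For some $\gamma\in(0,1]$ with $m>d+2\gamma$, and all $\theta,\vartheta\in\Theta^+$ with $0<|\theta-\vartheta|\le5r_0$, the function $D$ is $m$ times continuously differentiable in $\theta$, and*
$$D(\theta,\vartheta)\le K|\theta-\vartheta|^{2\gamma},\qquad|\nabla_\theta^mD(\theta,\vartheta)|\le K|\theta-\vartheta|^{2\gamma-m}.$$

**THEOREM 1.** *Under Assumption 1, for every $a\in L^2(\mu)$ the function $F(\theta)=\int a(\zeta)q(\zeta,\theta)\,d\mu(\zeta)$ satisfies $[F]_\gamma\le C\|a\|_{L^2(\mu)}$. Consequently $F$ is $(\gamma+d/2)$-smooth at almost every $\theta\in\Theta$.*

Suppose that $g=Yq(\zeta,\theta)$ and that the covariates $\zeta$ have density $f$ with respect to $\mu$. Then $Q=F$ with $a=fE[Y|\zeta]$. Assumption 1 concerns only the known function $q$ and a reference measure of our choice. The unknown distribution enters through the square integrability of $a$ alone.

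For indicator criteria, the assumption follows from the rotational curvature condition of Phong and Stein (1986).

**PROPOSITION 1.** *Let $q=1\{\varphi(\zeta,\theta)>0\}$ and $d\mu=\chi(\zeta)d\zeta$, where $\varphi$ and $\chi\geq 0$ are $C^\infty$ and $\chi$ has compact support. Suppose that whenever $\theta\in\Theta$, $\zeta\in\operatorname{supp}\chi$ and $\varphi(\zeta,\theta)=0$:*

*(i) $\nabla_\zeta\varphi\ne0$;*

*(ii) for each unit vector $u$ with $u'\nabla_\theta\varphi=0$, the vectors $\nabla_\zeta\varphi$ and $\nabla_\zeta(u'\nabla_\theta\varphi)$ are linearly independent.*

*Then Assumption 1 holds with $\gamma=1/2$, provided $2p>d$ and $r_0$ is small enough.*

**Example** Let $\zeta=(v,w)$, $x=(1,w')'$ and $\varphi=v+x'\theta$. If $u'x=0$, then $(u_2,\dots,u_d)\neq0$. The two gradients are $(1,\theta_2,\dots,\theta_d)$ and $(0,u_2,\dots,u_d)$, which are independent. For $\varphi=1-|\zeta-\theta|^2$, which gives a multivariate version of the mode estimator of Chernoff (1964), the two gradients are nonzero and orthogonal. In both cases the theorem applies to any bounded $Y$ and any bounded density with bounded support.

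### 2.3 Linear indexes

For a linear index, any smoothness of the primitives adds to the automatic gain. Let $(v,w)\in\mathbb R\times\mathbb R^{d-1}$ and $x=(1,w')'$. Let $\hat a(y,w)$ be the Fourier transform of $a(v,w)$ in $v$, and put
$$\|a\|_\beta^2=\iint(1+y^2)^\beta|\hat a(y,w)|^2\,dy\,dw .$$
This is a Sobolev norm in $v$ only. Write $t_+^i=t^i1\{t>0\}$.

**LEMMA 2.** *Let $a$ vanish outside the ball of radius $K$. Let $\beta\geq 0$, let $i\ge0$ be an integer, and put $\alpha=\beta+i+1/2$. If $m>\alpha+d/2$, then $F(\theta)=\iint a(v,w)(v+x'\theta)_+^i\,dv\,dw$ satisfies $[F]_\alpha\le C\|a\|_\beta$.*

### 2.4 The bias of finite differences

Regularity at a single point is enough for our purposes. The function need not be differentiable on any neighborhood of that point.

**LEMMA 3.** *Let $|F|\le K$ on $\Theta^+$, and let $F$ be $(s,K)$-regular at $\theta_0\in\Theta$ with $s>1$. Then $F$ is differentiable at $\theta_0$, and for $\varepsilon\le r_0/(p+1)$,*
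$$|L^\varepsilon F(\theta_0)-\nabla F(\theta_0)|\le K_\varepsilon\varepsilon^{s-1}.$$
*Here $K_\varepsilon\le CK$, and $K_\varepsilon\to0$ as $\varepsilon\to0$ if $F$ is $s$-smooth at $\theta_0$. If $s>2$ and $\bar s=\min(s,5/2)$, there is a symmetric matrix $H$ such that*
$$|F(\theta_0+h)-F(\theta_0)-h'\nabla F(\theta_0)-\tfrac12h'Hh|\le CK|h|^{\bar s},\qquad|h|\le r_0,\tag{2.1}$$
$$|L^\varepsilon F(\theta_0+h)-\nabla F(\theta_0)-Hh|\le K_\varepsilon\varepsilon^{s-1}+CK\varepsilon^{\bar s-2}|h|,\qquad|h|\le\varepsilon.\tag{2.2}$$

This gives a step size for derivative estimation. Suppose that Theorem 1 applies to $Q$, that $\gamma+d/2>1$, and that $E(g(Z,\theta)-g(Z,\vartheta))^2\le K|\theta-\vartheta|^{2\gamma}$. At almost every $\theta$, the squared bias of $L^\varepsilon\hat Q(\theta)$ is $o(\varepsilon^{2\gamma-2+d})$ and its variance is $O(\varepsilon^{2\gamma-2}/n)$. The two bounds balance at $\varepsilon_n=n^{-1/d}$, whatever the value of $\gamma$.

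## 3 Extremum estimation with numerical gradients

### 3.1 Definitions

The following conditions are standard.

**ASSUMPTION 2.** *For some $\gamma\in(0,1]$:*

*(i) The class $\{g(\cdot,\theta):\theta\in\Theta^+\}$ is bounded by $K$ and Euclidean. That is, under every probability measure its $L^2$ covering number at radius $u<1$ is at most $(K/u)^K$.*

*(ii) $E(g(Z,\theta)-g(Z,\vartheta))^2\le K|\theta-\vartheta|^{2\gamma}$ on $\Theta^+$.*

*(iii) For some $\theta_0\in\Theta$, $Q(\theta)\le Q(\theta_0)-|\theta-\theta_0|^2/K$ on $\Theta^+$.*

Let $\tilde\theta$ maximize $\hat Q$ over $\Theta^+$ to within $n^{-1/(2-\gamma)}$. Put
$$\bar\rho_n=n^{-1/(4-2\gamma)}\log n,\qquad B_n=\{\theta\in\Theta^+:|\theta-\tilde\theta|\le\bar\rho_n\}.$$
For $\gamma=1/2$, $\bar\rho_n$ is the cube root rate times $\log n$. Our estimator is any $\hat\theta\in B_n$ such that
$$|L^{\varepsilon_n}\hat Q(\hat\theta)|\le\inf_{\theta\in B_n}|L^{\varepsilon_n}\hat Q(\theta)|+1/n .$$
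This is the numerical first-order condition of HMN, with the pilot $\tilde\theta$ used to select a root. For inference define
$$\hat H=\big(L_j^{\varepsilon_n}L_k^{\varepsilon_n}\hat Q(\hat\theta)\big)_{j,k},\qquad\hat\Sigma=\frac1{n^2}\sum_{i=1}^nL^{\varepsilon_n}g(Z_i,\hat\theta)\,L^{\varepsilon_n}g(Z_i,\hat\theta)' ,$$
and let $\Omega_n=\varepsilon_n^{2-2\gamma}E[L^{\varepsilon_n}g(Z,\theta_0)L^{\varepsilon_n}g(Z,\theta_0)']$.

### 3.2 Rate of convergence and limit distribution

The next theorem is a version of Theorems 9 and 11 of HMN that needs regularity only at $\theta_0$.

**THEOREM 2.** *Let Assumption 2 hold, and let $Q$ be $(s,K)$-regular at $\theta_0$ with $s>2$. Take*
$$\varepsilon_n\asymp n^{-1/(2s-2\gamma)},\qquad\rho_n=n^{-(s-1)/(2s-2\gamma)}.\tag{3.1}$$

*(i) $\hat\theta-\theta_0=O_p(\rho_n)$, uniformly over all problems with the same constants.*

*(ii) If $Q$ is $s$-smooth at $\theta_0$ and the eigenvalues of $\Omega_n$ are bounded away from zero for large $n$, then*
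$$\hat\Sigma^{-1/2}\hat H(\hat\theta-\theta_0)\xrightarrow{d}N(0,I_d).\tag{3.2}$$

### 3.3 Almost every member of a linear family

Theorem 1 concerns almost every point, whereas Theorem 2 concerns the maximizer. To connect them, consider $g_\lambda=g_0+\sum_{j=1}^d\lambda_jg_j$, with $\lambda$ in a closed ball $\Lambda$. Write $Q_\lambda=Q_0+\lambda'M$, where $M=(Q_1,\dots,Q_d)'$ and $Q_j=Eg_j$. The simplest case is $M(\theta)=\theta$. Let $\Lambda_0$ be the set of $\lambda\in\Lambda$ for which some maximizer $\theta_\lambda$ of $Q_\lambda$ over $\Theta^+$ lies in $\Theta$.

**ASSUMPTION 3.** *For $j=0,\dots,d$, the criterion $g_j$ satisfies Assumption 2(i)–(ii), $\nabla Q_j$ is bounded by $K$ and $K$-Lipschitz on $\Theta^+$, and $[Q_j]_\alpha\le K$, where $s=\alpha+d/2>2$. Moreover, $|M(\theta)-M(\vartheta)|\ge|\theta-\vartheta|/K$ on $\Theta^+$.*

We say that the error is *$O(\rho_n)$ on average*, over a class of populations $\eta$, if
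$$\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup_\eta\int_{\Lambda_0}P\big(|\hat\theta-\theta_\lambda|>A\rho_n\big)\,d\lambda=0 .\tag{3.3}$$

**THEOREM 3.** *Under Assumption 3, for almost every $\lambda\in\Lambda_0$, Assumption 2 holds for $g_\lambda$ with some constant and $Q_\lambda$ is $s$-smooth at $\theta_\lambda$. Hence Theorem 2 applies. With (3.1), the error is also $O(\rho_n)$ on average over all populations satisfying Assumption 3.*

In the setting of Proposition 1, finiteness of $[Q_j]_{1/2}$ is automatic. For $d\ge4$, the other conditions of Assumption 3 then give the rate $n^{-(d-1)/(2d)}$ with step size $n^{-1/d}$. The only smoothness assumed is a Lipschitz gradient, which is comparable to what cube root asymptotics requires.

## 4 Applications

In both applications $d\ge2$, the regressors are $(V,W)\in\mathbb R\times\mathbb R^{d-1}$, and $X=(1,W')'$. The coefficient of $V$ is normalized to one. Let $R=1+\sup\{|x'\theta|:\theta\in\Theta^+,\,w\in[-1,1]^{d-1}\}$.

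**ASSUMPTION 4.** *$(V,W)$ has a density $f\le K$ that vanishes outside the ball of radius $K$ and is at least $1/K$ on $[-R,R]\times[-1,1]^{d-1}$.*

### 4.1 Binary choice with rough heteroskedasticity

Let $Y=1$ if $V+X'\theta_0\ge U$, and $Y=-1$ otherwise. The nuisance parameter $\eta$ is the law of $(V,W,U)$. Put $G(u|v,w)=2P(U\le u|v,w)-1$. We use the maximum score criterion $g=Y1\{V+X'\theta>0\}$.

**ASSUMPTION 5.** *For some $\beta\ge0$ and an integer $J>\beta+(d-1)/2$:*

*(i) $G(0|v,w)=0$ and $|G(u|v,w)|\ge\min(|u|,1)/K$.*

*(ii) There are functions $|G_j|\le K$ with $|G(u|v,w)-\sum_{j=1}^JG_j(v,w)u^j|\le K|u|^{J+1}$.*

*(iii) $\|fG_j\|_\beta\le K$ for $j=1,\dots,J$.*

When $\beta=0$, the norms in (iii) are automatically finite, and nothing is assumed about continuity in the regressors. For example, $U=\sigma(V,W)U^*$ is allowed, where $U^*$ is an independent normal or logistic variable and $\sigma$ is any measurable function bounded away from zero and infinity.

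**THEOREM 4.** *Let Assumptions 4 and 5 hold and let $2p\ge3J$. Take*
$$\varepsilon_n\asymp n^{-1/(2\beta+d+2)},\qquad\rho_n=n^{-(2\beta+d+1)/(4\beta+2d+4)} .$$

*(i) For every $\eta$ and almost every $\theta_0\in\Theta$, we have $\hat\theta-\theta_0=O_p(\rho_n)$, and (3.2) holds.*

*(ii) The error is $O(\rho_n)$ on average, with the integral in (3.3) taken over $\theta_0\in\Theta$.*

*(iii) If $d$ is replaced by $k\in(1,d]$ in $\varepsilon_n$ and $\rho_n$, then (i) holds for $\mathcal H^k$-almost every $\theta_0\in\Theta$.*

Part (iii) covers coefficients subject to restrictions, such as zeros. On a $k$-dimensional subspace, almost every point has the rate for dimension $k$. It also shows that, for given $\eta$, the coefficient vectors at which no step size beats the cube root form a set of Hausdorff dimension at most one. The exceptional set depends on $\eta$. Exceptions can arise, for instance, when $\sigma$ is a rough function of the true index itself.

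### 4.2 Linear treatment rules

Let $Y$ be a score whose conditional mean $\tau(v,w)$ is the conditional average treatment effect. An example is the inverse propensity weighted outcome in an experiment. Treating an individual costs $\lambda'X$. The rule that treats when $V+X'\theta>0$ has net welfare
$$Q_\lambda(\theta)=E\big[(Y-\lambda'X)1\{V+X'\theta>0\}\big]$$
and regret $\mathcal R_\lambda(\theta)=\max_{\Theta^+}Q_\lambda-Q_\lambda(\theta)$. We do not assume that the best unrestricted rule is linear. Here $\eta$ is the law of $(Y,V,W)$.

**ASSUMPTION 6.** *$|Y|\le K$ and $\operatorname{Var}(Y|V,W)\ge1/K$. The functions $f$ and $f\tau$ are $K$-Lipschitz in $v$, and $\|f\|_\beta,\|f\tau\|_\beta\le K$ for some $\beta\ge1$.*

For $\beta=1$, finiteness of the two norms follows from the Lipschitz condition.

**THEOREM 5.** *Let Assumptions 4 and 6 hold and let $2p+1>\beta+(d+1)/2$. Take*
$$\varepsilon_n\asymp n^{-1/(2\beta+d)},\qquad\rho_n^2=n^{-(2\beta+d-1)/(2\beta+d)} .$$
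*For every $\eta$ and almost every $\lambda\in\Lambda_0$, we have $\mathcal R_\lambda(\hat\theta)=O_p(\rho_n^2)$, and (3.2) holds with $\theta_0=\theta_\lambda$. The regret is also $O(\rho_n^2)$ on average.*

## 5 Optimality of the rates

The next theorem shows that the average rates cannot be improved, and that the worst case is slower by a power of $n$. We write $|\Theta|$ and $|\Lambda|$ for Lebesgue measure. Suprema are over all $\eta$ satisfying the relevant assumptions.

**THEOREM 6.** *Let $K$ be large enough. There is $\kappa>0$ such that the following hold for all large $n$.*

*(i) In the model of Theorem 4, every estimator $T$ satisfies*
$$\sup_\eta\frac1{|\Theta|}\int_\Theta P_{\eta,\theta}\big(|T-\theta|\ge\kappa\rho_n\big)d\theta\ge\frac13,\qquad\sup_{\eta,\theta}P_{\eta,\theta}\Big(|T-\theta|\ge\kappa n^{-\frac{\beta+1}{2\beta+3}}\Big)\ge\frac13 .$$

*(ii) In the model of Theorem 5, suppose $-\Lambda\subset\operatorname{int}\Theta$. Every estimator $T_\lambda$ with values in $\Theta^+$ satisfies*
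$$\sup_\eta\frac1{|\Lambda|}\int_{\Lambda_0}P_\eta\big(\mathcal R_\lambda(T_\lambda)\ge\kappa\rho_n^2\big)d\lambda\ge\frac13,\qquad\sup_{\eta,\,\lambda\in\Lambda_0}P_\eta\Big(\mathcal R_\lambda(T_\lambda)\ge\kappa n^{-\frac{2\beta}{2\beta+1}}\Big)\ge\frac13 .$$

The usual minimax argument perturbs the nuisance function along one hyperplane. An average bound needs a single nuisance function that is difficult for a fixed fraction of all hyperplanes. We draw it at random, with independent coefficients on cubes of side $\varepsilon_n$. A hyperplane meets about $\varepsilon_n^{1-d}$ cubes, so a systematic shift along it can be hidden if its relative size is $\varepsilon_n^{(d-1)/2}$. This is the same factor that appears in the upper bounds.

## 6 The choice of the step size

The preceding step sizes depend on $\beta$. The method of Lepski (1990) removes that dependence. Let $\mathcal E_n$ be the set of powers of two in $[\bar\rho_n,1]$. For $\varepsilon\in\mathcal E_n$, define
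$$\mathcal S(\varepsilon)=\big\{\theta\in B_n:\ |L^{e}\hat Q(\theta)|\le e^{\gamma-1}n^{-1/2}\log n\ \text{ for all } e\in\mathcal E_n,\ e\le\varepsilon\big\}.$$
Let $\check\theta$ be any point of $\mathcal S(\varepsilon)$ for the largest $\varepsilon$ at which this set is nonempty. If there is no such $\varepsilon$, put $\check\theta=\tilde\theta$.

**THEOREM 7.** *Under Assumption 2, both $\hat\theta$ and $\check\theta$ are within $O_p(\bar\rho_n)$ of $\theta_0$. If, in addition, $Q$ is $(s,K)$-regular at $\theta_0$ for some $s>2$, then $\check\theta-\theta_0=O_p(\rho_n\log n)$, with $\rho_n$ as in (3.1).*

In the binary choice model, Assumption 2 holds at every $\theta_0\in\Theta$. Thus, when $2p\geq 3J$, $\check\theta$ attains the rate of Theorem 4 up to a logarithm almost everywhere. It attains the cube root rate up to a logarithm everywhere.

## 7 Conclusion

We have shown that, for a broad class of non-smooth criteria, the population objective is smooth of order $\gamma+d/2$ at almost every point. Higher-order numerical derivatives convert this smoothness into faster rates and centered normal limits. In binary choice and in treatment choice the resulting rates are optimal on average, and their exponents approach the parametric ones as $d$ grows.

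The results have limits. The dimension is fixed, and our constants grow with $d$ and $p$. The regressors are bounded and continuous. The normal approximation holds pointwise, outside a null set that the researcher does not know. The pilot estimator requires a global search. We leave the size of the gain in finite samples for future work.

## A Proofs

### A.1 Proof of Theorem 1

We use Whitney's inequality (see Dekel and Leviatan, 2004). If $F$ is continuous on a closed ball $B$, its uniform distance on $B$ from the polynomials of degree less than $m$ is at most
$$C\sup\Big\{\Big|\sum_{i=0}^ma_iF(\theta+ih)\Big|:\ \theta,\ \theta+mh\in B\Big\},\qquad a_i=(-1)^{m-i}\binom mi .$$

Partition $\Theta$ into finitely many pieces of diameter at most $r_0$. It suffices to bound the part of $[F]_\gamma^2$ that comes from balls $B=B(\theta_B,2r_B)$ centered in one piece, where $r_B=r_j$ and $\theta_B\in N_j$. Any two points of these balls are within $5r_0$ of each other.

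The function $F$ is continuous by the Cauchy–Schwarz inequality. In each ball choose equally spaced nodes $\theta_{B,0},\dots,\theta_{B,m}$ that attain the supremum above, and put
$$\psi_B=r_B^{-\gamma}\sum_ia_i\,q(\cdot,\theta_{B,i}).$$
Then $r_B^{-\gamma}\omega_F(\theta_B,2r_B)\le C|\langle a,\psi_B\rangle|$. Since $\sum_ia_i=0$,
$$\langle\psi_B,\psi_{B'}\rangle=-\tfrac12(r_Br_{B'})^{-\gamma}\sum_{i'}a_{i'}\sum_ia_iD(\theta_{B,i},\theta_{B',i'}).$$

Let $r_B\le r_{B'}$ and let $u$ be a node of $B'$. If $|u-\theta_B|\le4r_B$, each term of the inner sum is at most $Cr_B^{2\gamma}$ in absolute value. Otherwise every point of $B$ is at distance at least $|u-\theta_B|/2$ from $u$. The inner sum is an $m$th difference, so it is then at most $Cr_B^m|u-\theta_B|^{2\gamma-m}$. Therefore
$$|\langle\psi_B,\psi_{B'}\rangle|\le C\Big(\frac{r_B}{r_{B'}}\Big)^\gamma\sum_{i'}\Big(1+\frac{|\theta_{B',i'}-\theta_B|}{r_B}\Big)^{2\gamma-m}.$$

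Fix $B'$ and sum over the balls $B$ of one finer or equal level. Their centers are $r_B$-separated and $m-2\gamma>d$, so the sum is at most $C(r_B/r_{B'})^\gamma$. Next fix $B$ and sum over the balls $B'$ of one coarser level. The same bound holds, because
$$1+\frac{|\theta_{B',i'}-\theta_B|}{r_B}\ge\frac13\Big(1+\frac{|\theta_{B'}-\theta_B|}{r_{B'}}\Big).$$
Summing over levels gives $\sup_B\sum_{B'}|\langle\psi_B,\psi_{B'}\rangle|\le C$.

Every finite Gram matrix of the $\psi_B$ thus has operator norm at most $C$. It follows that $\sum_B\langle a,\psi_B\rangle^2\le C\|a\|^2_{L^2(\mu)}$, which is the claimed bound. Lemma 1 gives the last statement. □

### A.2 Proof of Proposition 1

Write $\theta=\vartheta+ru$ with $|u|=1$. Then $\varphi(\zeta,\theta)=\varphi_0+r\psi$, where
$$\varphi_0=\varphi(\zeta,\vartheta),\qquad\psi=\int_0^1u'\nabla_\theta\varphi(\zeta,\vartheta+tru)\,dt .$$
Up to a null set, the two indicators differ exactly when $\varphi_0$ lies between $0$ and $-r\psi$. We claim that $D=rA(\vartheta,r,u)$ for small $r>0$, where $A$ is smooth up to $r=0$.

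Fix $\vartheta^*\in\Theta$ and a unit vector $u^*$. By (i), (ii) and the inverse function theorem, each point of $\operatorname{supp}\chi$ has a neighborhood on which one of the following holds for all $(\vartheta,r,u)$ near $(\vartheta^*,0,u^*)$:

(a) $\varphi_0$ is bounded away from zero;

(b) $\psi\ne0$, and $y_1=\varphi_0/\psi$ is part of a coordinate system $y$;

(c) $(y_1,y_2)=(\varphi_0,\psi)$ is part of a coordinate system $y$.

The coordinates depend smoothly on $(\vartheta,r,u)$. Take a finite smooth partition of unity subordinate to these neighborhoods. Pieces of type (a) contribute nothing for small $r$. After a change of variables, pieces of types (b) and (c) contribute, respectively,
$$r\int\!\!\int_0^1\Phi(-rt,y_2,\dots)\,dt\,dy_2\cdots\qquad\text{and}\qquad r\int\!\!\int_0^1|y_2|\,\Phi(-rty_2,y_2,\dots)\,dt\,dy_2\cdots .$$
Here $\Phi$ is smooth in $(y,\vartheta,r,u)$ and compactly supported in $y$. Both integrals are smooth in $(\vartheta,r,u)$.

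By compactness, the claim holds uniformly for $\vartheta$ near $\Theta$, with bounded derivatives of $A$. Derivatives of order $i$ in $\theta$ of $r=|\theta-\vartheta|$ are $O(r^{1-i})$, and those of $u=(\theta-\vartheta)/r$ are $O(r^{-i})$. Hence $D=O(r)$ and $\nabla_\theta^mD=O(r^{1-m})$. □

### A.3 Proof of Lemma 2

For $\theta\in\Theta^+$ the index is bounded on the support of $a$. We may therefore replace $t_+^i$ by its product $u(t)$ with a smooth cutoff. The $i$th derivative of $u$ has bounded variation, so $|\hat u(y)|\le C(1+|y|)^{-i-1}$. Plancherel's theorem in $v$ gives the absolutely convergent representation
$$F(\theta)=\frac1{2\pi}\iint\hat u(y)\,\hat a(-y,w)\,e^{\mathrm iy\,x'\theta}\,dy\,dw .$$
Write $F=\sum_{l\ge0}F_l$, where $F_0$ comes from $|y|\le1$ and $F_l$ from $2^{l-1}<|y|\le2^l$. We have $|\nabla^mF_0|\le C\|a\|_\beta$.

For $l\ge1$ substitute $\xi=yx=(y,yw')'$, so that $d\xi=|y|^{d-1}dy\,dw$. The Fourier transform of $F_l$ on $\mathbb R^d$ is supported in $|\xi|\le C2^l$, and
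$$\|F_l\|_{L^2(\mathbb R^d)}^2=C\iint_{2^{l-1}<|y|\le2^l}|\hat u(y)|^2|\hat a(-y,w)|^2|y|^{1-d}\,dy\,dw\le C2^{-l(2\alpha+d)}A_l^2 ,$$
where $\sum_lA_l^2\le\|a\|_\beta^2$.

Let $\Phi$ be any $L^2$ function with Fourier support in $|\xi|\le C2^l$, and tile $\mathbb R^d$ with cubes $I$ of side $2^{-l}$. The Sobolev inequality on each cube, followed by Plancherel's theorem, gives
$$\sum_I\sup_I|\Phi|^2\le C2^{ld}\sum_{|\nu|\le d}2^{-2l|\nu|}\|\partial^\nu\Phi\|_{L^2}^2\le C2^{ld}\|\Phi\|_{L^2}^2 .$$
Each cube meets at most $C(1+(2^lr_j)^{-d})$ of the balls $B(\theta,2r_j)$, $\theta\in N_j$. Hence
$$\sum_{\theta\in N_j}\sup_{B(\theta,2r_j)}|\Phi|^2\le C(2^{ld}+r_j^{-d})\|\Phi\|_{L^2}^2 .$$

If $2^lr_j\ge1$, apply this to $F_l$ and use $\omega_{F_l}\le\sup|F_l|$. If $2^lr_j<1$, apply it to the $m$th derivatives of $F_l$ and use $\omega_{F_l}\le Cr_j^m\sup|\nabla^mF_l|$. Since $\omega$ is subadditive,
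$$r_j^{-\alpha}\Big(\sum_{\theta\in N_j}\omega_F(\theta,2r_j)^2\Big)^{1/2}\le Cr_j^{m-\alpha-d/2}\|a\|_\beta+C\sum_{l\ge1}\min\big\{(2^lr_j)^{-\alpha},(2^lr_j)^{m-\alpha-d/2}\big\}A_l .$$
The weights decay geometrically in $|l-j|$. Young's inequality for sequences completes the proof. □

### A.4 Proof of Lemma 3

Let $P_j$ attain $\omega_F(\theta_0,r_j)$, and put $K_j=\sup_{i\ge j}r_i^{-s}\omega_F(\theta_0,r_i)\le K$. On $|h|\le r_{j+1}$ we have $|P_{j+1}-P_j|\le2K_jr_j^s$. By scaling and the equivalence of norms on polynomials,
$$|\partial^\nu(P_{j+1}-P_j)(0)|\le CK_jr_j^{s-|\nu|},\qquad|\partial^\nu P_0(0)|\le CK .$$
Summing geometric series gives two facts.

(a) If $|\nu|<s$, then $\partial^\nu P_j(0)$ is within $CK_jr_j^{s-|\nu|}$ of a limit. For $\nu=0$ that limit is $F(\theta_0)$.

(b) If $\sigma\le s$ and $|\nu|>\sigma$, then $|\partial^\nu P_j(0)|\le CKr_j^{\sigma-|\nu|}$.

Given $h$, choose $j$ with $r_{j+1}<|h|\le r_j$. Taking $\sigma=\min(s,3/2)$ shows that $F$ is differentiable at $\theta_0$, with gradient $\lim_j\nabla P_j(0)$. If $s>2$, take $\sigma=\bar s$ and $H=\lim_j\nabla^2P_j(0)$. This gives (2.1), and also $|\nabla^2P_j-H|\le CKr_j^{\bar s-2}$ on the ball of radius $r_j$.

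Finally choose $j$ with $r_{j+1}<(p+1)\varepsilon\le r_j$. Since $L^\varepsilon P_j=\nabla P_j$,
$$|L^\varepsilon F(\theta_0+h)-\nabla P_j(h)|\le CK_j\varepsilon^{s-1},\qquad|h|\le\varepsilon .$$
Together with (a) and the bound on $\nabla^2P_j$, this gives the remaining claims with $K_\varepsilon=CK_j$. □

### A.5 Proof of Theorem 2

We use a standard consequence of Talagrand's (1996) inequality (see Giné and Guillou, 2001, Section 2). Consider a bounded Euclidean class whose members have second moments at most $\sigma^2$. With probability at least $1-1/n$, all sample means over the class are within
$$C\big(\sigma\sqrt{\log n/n}+\log n/n\big)\tag{A.1}$$
of their expectations. The constant depends only on the bound and the Euclidean constants.

Put $\mathbb Z=\hat Q-Q$. Apply (A.1) to differences $g(\cdot,\theta)-g(\cdot,\vartheta)$ at each dyadic distance above $n^{-1/(2\gamma)}$. With probability at least $1-C\log n/n$,
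$$|\mathbb Z(\theta)-\mathbb Z(\vartheta)|\le C\big(|\theta-\vartheta|^\gamma\sqrt{\log n/n}+\log n/n\big)\quad\text{for all }\theta,\vartheta\in\Theta^+ .\tag{A.2}$$
We work on this event. Assumption 2(iii) gives
$$|\tilde\theta-\theta_0|^2/K\le\mathbb Z(\tilde\theta)-\mathbb Z(\theta_0)+n^{-1/(2-\gamma)},$$
and therefore
$$|\tilde\theta-\theta_0|\le C(\log n/n)^{1/(4-2\gamma)}=o(\bar\rho_n).\tag{A.3}$$

Write $\varepsilon=\varepsilon_n$ and $\sigma_n=n^{-1/2}\varepsilon^{\gamma-1}$. Then $\sigma_n\asymp\varepsilon^{s-1}\asymp\rho_n=o(\bar\rho_n)$. Since $s>2$, both $\bar\rho_n/\varepsilon$ and $1/(\sqrt n\varepsilon^\gamma)$ tend to zero at a polynomial rate. By (2.1) and Assumption 2(iii), $\nabla Q(\theta_0)=0$ and $H\le-(2/K)I$.

Let $S_n=L^\varepsilon\mathbb Z(\theta_0)$. Since $\sum_lc_l=0$, Assumption 2(ii) gives $E|S_n|^2\le C\sigma_n^2$. By (2.2) and (A.2), for $|h|\le2\bar\rho_n$,
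$$|L^\varepsilon\hat Q(\theta_0+h)-S_n-Hh|\le(CK_\varepsilon+o(1))\rho_n+o(1)|h| .\tag{A.4}$$
The $o(1)$ terms depend only on the constants.

Put $h^*=-H^{-1}S_n=O_p(\rho_n)$. By (A.3), $\theta_0+h^*\in B_n$ with probability tending to one. Applying (A.4) at $h^*$ and using the definition of $\hat\theta$ gives $|L^\varepsilon\hat Q(\hat\theta)|\le(CK_\varepsilon+o_p(1))\rho_n$. Applying (A.4) again at $\hat\theta-\theta_0$ gives
$$|\hat\theta-\theta_0+H^{-1}S_n|\le(CK_\varepsilon+o_p(1))\rho_n .$$
All of these bounds are uniform, which proves (i).

For (ii), we have $K_\varepsilon\to0$. The vector $S_n/\sigma_n$ is a sum of i.i.d. centered terms bounded by $C/(\sqrt n\varepsilon^\gamma)\to0$. Its variance is $\Omega_n+o(1)$, because $L^\varepsilon Q(\theta_0)\to0$. The Lindeberg theorem gives $\Omega_n^{-1/2}S_n/\sigma_n\xrightarrow{d}N(0,I)$.

The operator $L_j^\varepsilon L_k^\varepsilon$ is exact on quadratics. So (2.1) and (A.2) give
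$$|\hat H-H|\le C\varepsilon^{\bar s-2}+C\varepsilon^{-2}\big(\varepsilon^\gamma\sqrt{\log n/n}+\log n/n\big)\to0 ,$$
where we used $\varepsilon^{\gamma-2}n^{-1/2}\asymp\varepsilon^{s-2}$.

The products $(\varepsilon L_j^\varepsilon g)(\varepsilon L_k^\varepsilon g)$, for $\theta$ near $\theta_0$, form a bounded Euclidean class with constants free of $\varepsilon$. Their second moments are $O(\varepsilon^{2\gamma})$. By (A.1), their sample means are uniformly within $o_p(\varepsilon^{2\gamma})$ of their expectations. Moving $\theta$ by $2\bar\rho_n$ changes those expectations by $O(\varepsilon^\gamma\bar\rho_n^\gamma)=o(\varepsilon^{2\gamma})$. Thus $\hat\Sigma/\sigma_n^2-\Omega_n\xrightarrow{p}0$, and (3.2) follows. □

### A.6 Proof of Theorem 3

*Smoothness at the maximizer.* The Jacobian $\nabla M$ has an inverse bounded by $K$ on $\Theta$. Hence $\Gamma(\theta)=-(\nabla M(\theta)')^{-1}\nabla Q_0(\theta)$ is Lipschitz on $\Theta$. The first-order condition reads $\lambda=\Gamma(\theta_\lambda)$. For any $E\subset\Theta$, the set $\{\lambda\in\Lambda_0:\theta_\lambda\in E\}$ is therefore contained in $\Gamma(E)$, and has measure at most $C|E|$.

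Apply this to the exceptional sets of Lemma 1 for $Q_0,\dots,Q_d$. It follows that $Q_\lambda$ is $s$-smooth at $\theta_\lambda$ for almost every $\lambda\in\Lambda_0$. It is also $(s,K')$-regular there outside a set of measure $C/K'^2$.

*Quadratic growth.* We use a classical quantitative form of Alexandrov's theorem and include the argument. The function $\Psi(\lambda)=\max_{\Theta^+}Q_\lambda$ is convex and Lipschitz on $\mathbb R^d$. Its Laplacian $\nu$ is a nonnegative measure, with mass at most $C$ on the 3-neighborhood of $\Lambda$. Let
$$\nu^*(\lambda)=\sup_{0<r\le2}r^{-d}\nu(B(\lambda,r)).$$
By the Hardy–Littlewood inequality, $\nu^*\le K'$ on $\Lambda$ outside a set of measure $C/K'$.

Fix such a $\lambda\in\Lambda_0$, with $K'\ge1$. The function $u(y)=\Psi(\lambda+y)-\Psi(\lambda)-y'M(\theta_\lambda)$ is convex and nonnegative, and $u(0)=0$. Its mean over the sphere of radius $t\le2$ equals
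$$C_d\int_0^t\nu(B(\lambda,r))\,r^{1-d}\,dr\le CK't^2 .$$
Since $u$ is subharmonic and nonnegative, $u(y)$ is at most a constant times its mean over the sphere of radius $2|y|$. Thus $u(y)\le C_1K'|y|^2$ for $|y|\le1$. The Lipschitz property extends this to all $y$, after enlarging $C_1$.

For any $\theta\in\Theta^+$ we have $Q_\lambda(\theta)+y'M(\theta)\le\Psi(\lambda+y)$. Choosing $y=(M(\theta)-M(\theta_\lambda))/(2C_1K')$ gives
$$Q_\lambda(\theta)\le Q_\lambda(\theta_\lambda)-\frac{|M(\theta)-M(\theta_\lambda)|^2}{4C_1K'} .$$
With Assumption 3, this is Assumption 2(iii). Parts (i) and (ii) of that assumption are inherited by $g_\lambda$.

Letting $K'\to\infty$ proves the almost everywhere statement. For (3.3), apply the uniform bound of Theorem 2(i) outside a set of measure $C/K'$, and then let $K'\to\infty$. □

### A.7 Proof of Theorem 4

Write $\theta=\theta_0+h$, $t=v+x'\theta$ and $t_0=v+x'\theta_0$. The criterion is a bounded VC class. The signs of two such indexes differ with probability at most $C$ times the distance between their coefficients. So Assumption 2(i)–(ii) hold with $\gamma=1/2$. Moreover,
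$$Q(\theta)-Q(\theta_0)=\iint fG(t_0|v,w)\big(1\{t>0\}-1\{t_0>0\}\big)\,dv\,dw .\tag{A.5}$$
The integrand is nonpositive. Restricting it to $w\in[-1,1]^{d-1}$ bounds (A.5) above by $-C^{-1}\int(x'h)^2dw\le-|h|^2/C$. This is Assumption 2(iii), for every $\theta_0\in\Theta$.

*Smoothness.* The integrand in (A.5) vanishes unless $|t_0|\le C|h|$. Replacing $G$ by its expansion therefore causes an error $O(|h|^{J+2})$. Expanding $t_0^j=(t-x'h)^j$ gives
$$Q(\theta_0+h)=\text{const}+\sum_{j=1}^J\sum_{i+|\nu|=j}C_{i\nu}\,h^\nu F_{i\nu}(\theta_0+h)+O(|h|^{J+2}),$$
where
$$F_{i\nu}(\theta)=\iint fG_{i+|\nu|}\,x^\nu\,(v+x'\theta)_+^i\,dv\,dw .$$
The functions $F_{i\nu}$ depend on $\eta$ but not on $\theta_0$.

Apply Lemmas 2 and 1 to them, with polynomials of degree $2J$ in place of $2p$. This is allowed because $2J+1>\beta+i+(d+1)/2$ for $i\le J$. At $\mathcal H^k$-almost every $\theta_0$, each $F_{i\nu}$ is within $o(r^{\beta+i+(k+1)/2})$ of a polynomial of degree $2J$ on $B(\theta_0,r)$.

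Multiplication by $h^\nu$ raises the exponent to $\beta+j+(k+1)/2$, and raises the degree to at most $3J\le2p$. Since $j\ge1$ and $J+2>\beta+(d+3)/2$, the function $Q$ is $s$-smooth at $\theta_0$ with
$$s=\beta+(k+3)/2>2 .$$
For $k=d$, the same argument with Lemma 1(ii) shows that $Q$ is $(s,CK')$-regular at $\theta_0$ outside a set of measure $C/K'^2$, for $K'\geq 1$ and uniformly in $\eta$.

*Variance.* We have $\varepsilon L_j^\varepsilon g(Z,\theta_0)=Yk_j(t_0/\varepsilon,w)$, where $k_j(u,w)=\sum_lc_l1\{u+lx_j>0\}$. This function vanishes for $|u|>p|x_j|$. It equals $\pm c_p\ne0$ for $(p-1)|x_j|<u<p|x_j|$.

For almost every $w$, the numbers $|x_j|$ are distinct and positive. The functions $k_j(\cdot,w)$ then have distinct upper endpoints of support, so they are linearly independent. For $p\varepsilon\le1$,
$$\Omega_n\ge\frac1K\int_{[-1,1]^{d-1}}\int\big(k_i(u,w)k_j(u,w)\big)_{i,j}\,du\,dw ,$$
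which is a fixed positive definite matrix. All three parts now follow from Theorem 2. □

### A.8 Proof of Theorem 5

We verify Assumption 3 with $\gamma=1/2$, $g_0=Y1\{V+X'\theta>0\}$ and $g_j=-X_j1\{V+X'\theta>0\}$. Assumption 2(i)–(ii) hold as in Section A.7.

Each $Q_j$ has the form in Lemma 2, with $i=0$ and $a=f\tau$ or $a=-x_jf$. Thus $[Q_j]_\alpha\le C$ for $\alpha=\beta+1/2$, and $s=\beta+(d+1)/2>2$. The gradient $\nabla Q_j(\theta)=\int x\,a(-x'\theta,w)\,dw$ is bounded and Lipschitz. Also,
$$-\nabla M(\theta)=\int xx'f(-x'\theta,w)\,dw\ge I/C$$
on the convex set $\Theta^+$. This gives $|M(\theta)-M(\vartheta)|\ge|\theta-\vartheta|/C$.

The lower bound on $\Omega_n$ is as in Section A.7, since $E[(Y-\lambda'X)^2|V,W]\ge1/K$. Finally, $\mathcal R_\lambda(\theta)\le C|\theta-\theta_\lambda|^2$ for $\lambda\in\Lambda_0$, because the gradient is Lipschitz and vanishes at $\theta_\lambda$. Theorems 2 and 3 complete the proof. □

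### A.9 Proof of Theorem 6

We use two-point comparisons of mixtures (see Tsybakov, 2009, Chapter 2).

*A prior.* Fix a $C^\infty$ density $f$ satisfying Assumption 4. Let $\chi\ge0$ be smooth and supported in $[-1,1]^d$, with $\sum_{i\in\mathbb Z^d}\chi(\zeta-i)=1$. For $\zeta=(v,w)$ and $\delta\in(0,1)$, put
$$b(\zeta)=\sum_ib_i\,\chi(\zeta/\delta-i),$$
where the sum runs over the bumps that meet the support of $f$.

If $|b_i|\le\delta^\beta$, the derivatives of $b$ of order $l$ are at most $C\delta^{\beta-l}$. Let $a$ be $fb$ or $f(e^{jb}-1)$ with $j\le J$. Then $\|a\|_0\le C\delta^\beta$, and $\|a\|_l\le C\delta^{\beta-l}$ for a fixed integer $l>\beta$. Hölder's inequality gives
$$\|a\|_\beta\le\|a\|_0^{1-\beta/l}\|a\|_l^{\beta/l}\le C .\tag{A.6}$$

Under the prior $\Pi$, the $b_i$ are independent, with density $\delta^{-\beta}\cos^2(\pi u/(2\delta^\beta))$ on $|u|\le\delta^\beta$. Total variation is at most the $L^2$ distance between square roots of densities. The derivative of the square root of the joint density in a direction $\bar b$ has $L^2$ norm $(\pi/2)\delta^{-\beta}|\bar b|$, where $|\bar b|^2=\sum_i\bar b_i^2$. Hence
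$$\mathrm{TV}\big(\text{law of }b,\ \text{law of }b+\bar b\big)\le\tfrac\pi2\,\delta^{-\beta}|\bar b| .\tag{A.7}$$
Throughout, $\Delta=\kappa_0(n\delta)^{-1/2}$ for a small constant $\kappa_0\in(0,1)$. Each choice of $\delta$ below makes $\Delta\le\delta$.

*Part (i).* Let $G(u|\zeta)=\tanh(e^{b(\zeta)}u)$, a heteroskedastic logit. Each $G_j$ is a constant multiple of $e^{jb}$. By (A.6), Assumption 5 holds for large $K$ whenever $|b_i|\le\delta^\beta$. Write $P_{b,\theta}$ for the law of the sample.

Fix $\theta\in\Theta$, and put $\theta^\Delta=\theta+\Delta e_1$ and $t=v+x'\theta$. Let $t_i$ be the value of $t$ at the center of bump $i$. Choose $C_1\ge1$ so that $|t-t_i|\le C_1\delta$ on that bump. With $\ell(u)=\log(u/(u+\Delta))$, set
$$\bar b_i=\ell(t_i)\ \text{ if }|t_i|\ge2C_1\delta,\qquad\bar b_i=0\ \text{ otherwise.}$$
The nonzero entries satisfy $|\bar b_i|\le2\Delta/|t_i|\le\Delta/\delta$. The centers lie on $O(\delta^{1-d})$ lines parallel to the $v$ axis, and along each line $t_i$ moves in steps of $\delta$. Therefore
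$$|\bar b|^2\le C\Delta^2\delta^{-d-1}.\tag{A.8}$$

Compare the arguments of $\tanh$ under $(b,\theta)$ and $(b+\bar b,\theta^\Delta)$, which are $e^bt$ and $e^{b+\bar b}(t+\Delta)$. If $|t|\le3C_1\delta$, they differ by at most $C\Delta$. If $|t|>3C_1\delta$, every bump containing $\zeta$ has $|t_i|\ge2|t|/3$. Since $\ell'(u)=\Delta/(u(u+\Delta))$, we then have $|\bar b(\zeta)-\ell(t)|\le C\Delta\delta/t^2$. The arguments differ by
$$\big|e^bt\,(e^{\bar b-\ell(t)}-1)\big|\le C\Delta\delta/|t| .$$
The Kullback–Leibler divergence between two logit laws is at most a constant times the squared difference of their arguments. Thus
$$\mathrm{KL}(P_{b,\theta},P_{b+\bar b,\theta^\Delta})\le Cn\Delta^2\int\min(1,\delta^2/t^2)\,dt\le Cn\Delta^2\delta=C\kappa_0^2 .\tag{A.9}$$

For the average bound, take $\delta=n^{-1/(2\beta+d+2)}$, so that $\Delta=\kappa_0\rho_n$. By (A.8), the right side of (A.7) is at most $C\kappa_0$. Let $\bar P_\theta=\int P_{b,\theta}\,d\Pi(b)$. By (A.7), (A.9) and Pinsker's inequality, $\mathrm{TV}(\bar P_\theta,\bar P_{\theta^\Delta})\le C\kappa_0$. Hence
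$$\bar P_\theta(|T-\theta|\ge\Delta/2)+\bar P_{\theta^\Delta}(|T-\theta^\Delta|\ge\Delta/2)\ge1-C\kappa_0 .$$
Integrate over $\{\theta\in\Theta:\theta^\Delta\in\Theta\}$, whose measure tends to $|\Theta|$. For small $\kappa_0$ and large $n$, the error probability averaged over $\theta$ and $b$ is at least $1/3$. The prior does not depend on $\theta$, so some single $b$ attains this bound.

For the worst-case bound, take $\delta=n^{-1/(2\beta+3)}$. Then $\Delta=\kappa_0\delta^{\beta+1}$ and $|\bar b_i|\le\delta^\beta$. For interior $\theta$, both $(0,\theta)$ and $(\bar b,\theta^\Delta)$ belong to the model, and (A.9) gives the claim.

*Part (ii).* Let $Y=\pm Y_0$ with conditional mean $\tau=v+b(\zeta)$. Choose the constant $Y_0$ so that $|\tau|\le Y_0/2$ on the support of $f$ whenever $|b_i|\le2\delta^\beta$. Since $\beta\ge1$, all such populations satisfy Assumption 6 for large $K$. Write $Q^b$ and $\mathcal R^b$ for their welfare and regret at a fixed $\lambda\in\Lambda$.

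Put $t=v-\lambda'x$ and $\theta=-\lambda+h$. As in (A.5),
$$Q^b(\theta)-Q^b(-\lambda)\le-|h|^2/C+C\delta|h| .$$
So there is $C_2$ such that $\mathcal R^b(\theta)\ge\delta^2$ when $|h|>C_2\delta$. In particular, $\Lambda_0=\Lambda$ for large $n$.

Let $C_3$ be $C_2$ times the maximum of $|x|$ on the support of $f$. Set $\bar b_i=\Delta$ for the bumps that meet $\{|t|\le C_3\delta\}$, and $\bar b_i=0$ for the others. Both choices of $\delta$ below make $\Delta\le\delta^\beta$. For $|b_i|\le\delta^\beta$,
$$|\bar b|^2\le C\Delta^2\delta^{1-d},\qquad\mathrm{KL}(P_b,P_{b+\bar b})\le Cn\Delta^2\delta=C\kappa_0^2 .$$

If $|h|\le C_2\delta$, then $\bar b(\zeta)=\Delta$ on the part of the hyperplane $\{v+x'\theta=0\}$ within the support of $f$. Hence
$$\partial_1Q^{b+\bar b}(\theta)-\partial_1Q^b(\theta)=\Delta\int f(-x'\theta,w)\,dw\ge\Delta/C .$$
One of these two derivatives is at least $\Delta/(2C)$ in absolute value. Both gradients are Lipschitz, so a move of order $\Delta$ along $\pm e_1$ raises that welfare function by order $\Delta^2$. Combining this with the case $|h|>C_2\delta$, there is $\kappa_1>0$ with
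$$\max\{\mathcal R^b(\theta),\mathcal R^{b+\bar b}(\theta)\}\ge\kappa_1\Delta^2\quad\text{for all }\theta\in\Theta^+ .$$
Let $r(b)=P_b(\mathcal R^b(T_\lambda)\ge\kappa_1\Delta^2)$. Pinsker's inequality gives $r(b)+r(b+\bar b)\ge1-C\kappa_0$.

For the average bound, take $\delta=n^{-1/(2\beta+d)}$, so that $\Delta=\kappa_0\rho_n$. The right side of (A.7) is again at most $C\kappa_0$. Hence $\int r\,d\Pi\ge1/2-C\kappa_0$ for every $\lambda\in\Lambda$. Integrate over $\lambda$ and choose $b$ as before. For the worst-case bound, take $b=0$ and $\delta=n^{-1/(2\beta+1)}$, so that $\Delta=\kappa_0\delta^\beta$. □

### A.10 Proof of Theorem 7

The bounds (A.2) and (A.3) use only Assumption 2. They give the first claim, and show that $\theta_0\in B_n$ with probability tending to one.

Let $\varepsilon^*$ be the largest element of $\mathcal E_n$ not exceeding $n^{-1/(2s-2\gamma)}$. For $e\in\mathcal E_n$ with $e\le\varepsilon^*$, Lemma 3 and (A.2) give
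$$|L^e\hat Q(\theta_0)|\le Ce^{s-1}+Ce^{\gamma-1}\sqrt{\log n/n}+Ce^{-1}\log n/n\le Ce^{\gamma-1}\sqrt{\log n/n}.$$
The last step uses $e^{s-\gamma}\le n^{-1/2}$ and $e^\gamma\ge\bar\rho_n^{\,\gamma}\ge n^{-1/2}\log n$.

Hence $\theta_0\in\mathcal S(\varepsilon^*)$ with probability tending to one. The sets $\mathcal S(\varepsilon)$ decrease in $\varepsilon$, so $\check\theta\in\mathcal S(\varepsilon^*)$ as well. Therefore $|L^{\varepsilon^*}\hat Q(\check\theta)|\le C\rho_n\log n$. Applying (A.4) with step size $\varepsilon^*$ gives $\check\theta-\theta_0=O_p(\rho_n\log n)$. □
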